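\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{The Langberg-M\'{e}dard Multiple Unicast Conjecture: A Short Proof of Linear Routing for Stable $3$-Pair Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An acyclic $3$-pair network is stable if each sink is reached from the three sources by exactly one family of arc-disjoint paths. Cai and Han proved that every such network has a linear routing solution: a feasible undirected multi-flow of rate $(1,1,1)$ made of linear combinations of these nine paths. We give a short, self-contained proof, which also shows that the coefficients can be taken to be multiples of $1/4$.
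\end{abstract}

\section{Introduction}

A {\em $k$-pair network} $\mathcal N$ is a finite acyclic digraph $D=(V,A)$ together with distinct sources $s_1,\dots,s_k$, which no arc enters, and sinks $t_1,\dots,t_k$, which no arc leaves. It is {\em strongly reachable} if for each $j$ there are arc-disjoint directed paths $P_{1j},\dots,P_{kj}$, with $P_{ij}$ running from $s_i$ to $t_j$. It is {\em stable} if for each $j$ there is exactly one such family.

Langberg and M\'{e}dard~\cite{LM09} conjectured that every strongly reachable network carries a feasible undirected fractional multi-flow of rate $1$ for each pair, and they achieved rate $1/3$. Cai and Han raised this to $8/9$~\cite{CH17}. They then settled the conjecture for stable $3$-pair networks~\cite{CH20}, and later for all strongly reachable $3$-pair networks~\cite{CH22}. In 2026 it was proved for every $k$ by Cai, Han, Yang and Zang~\cite{CHYZ26}, using Lipschitz extensions, and by Liu, Li and Li~\cite{LLL26}, using splitting-off theorems. Both proofs obtain the existence of a multi-flow from linear programming duality.

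The main theorem of~\cite{CH20} (Theorem 5.4 there) has a stronger conclusion, which the theorems of~\cite{CHYZ26,LLL26} do not assert: in a stable $3$-pair network, each of the three flows can be chosen to be a linear combination of the paths $P_{ij}$. Its proof classifies the union of two path families into eight topologies, uses this list to exclude a configuration of three families, and checks eight triples of matrices against the possible overlaps of paths.

In this paper we prove the same theorem from one rerouting lemma and one formula, with no classification of topologies or enumeration of overlaps. All our coefficients are multiples of $1/4$, whereas denominators $6$, $8$, $12$ and $14$ also occur in~\cite{CH20}.

Several ingredients come from earlier work, although we prove everything that we use. The residual network approach to stability is that of~\cite[Theorem 3.5]{CH20}, which builds on~\cite{Han09,LSB06}. Corollary~\ref{cor-free} is a form of~\cite[Lemma 4.3]{CH20}. The initial division into two cases in the proof of Theorem~\ref{thm-main} is also from~\cite{CH20}, as are the solutions that Lemma~\ref{lem-routing} yields for $c\ne2$; its extra hypothesis for $c=2$ appears in two subcases there. Passing to signed sums of flows is familiar from Sakarovitch's treatment of two commodities~\cite{Sak73}. The saving comes from the solution for $c=2$, and from applying the rerouting lemma to paths that switch from one family to another.

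Section 2 fixes the terminology for flows. Section 3 contains the rerouting lemma, Section 4 proves the theorem, and Section 5 concludes.

\section{Preliminaries}

From now on $k=3$, and $\mathcal N$ is stable.

\subsection{Undirected Fractional Multi-Flow}

The {\em excess} of a function $f:A\to\mathbb R$ at a vertex is its sum over the entering arcs minus its sum over the leaving arcs. Negative values of $f$ represent flow against the direction of an arc. Let $\delta_i:V\to\mathbb R$ equal $1$ at $t_i$, $-1$ at $s_i$, and $0$ elsewhere. A triple $(f_1,f_2,f_3)$ is a {\em multi-flow of rate $(1,1,1)$} if each $f_i$ has excess $\delta_i$. It is {\em feasible} if $|f_1|+|f_2|+|f_3|\le1$ on every arc.

\subsection{Routing Solution}

A {\em routing solution} is a feasible multi-flow of rate $(1,1,1)$. In formulas we identify a path with the indicator function of its arc set. A routing solution is {\em linear} if each $f_i$ is a linear combination of the nine paths $P_{11},\dots,P_{33}$.

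The paths $P_{1j},P_{2j},P_{3j}$ are called {\em $j$-paths}, and their arcs {\em $j$-arcs}. As in~\cite{CH20}, we also call them red, green and blue for $j=1,2,3$, and write
$$
r_i=P_{i1},\qquad g_i=P_{i2},\qquad b_i=P_{i3}.
$$
An arc may have several colors. To {\em relabel} the pairs is to apply one permutation to the indices of both the sources and the sinks.

\section{Stable $3$-Pair Networks}

Two $j$-paths have only the vertex $t_j$ in common, since exchanging their tails at any other common vertex would give a second family. For $j\ne l$, let $K_i^{jl}=K_i^{lj}$ be the longest common initial segment of $P_{ij}$ and $P_{il}$. It contains no sink, and may consist of $s_i$ alone.

\begin{defn}[Return, Free Path]
Let $j\neq l$, and let $Q$ be a directed path from $s_i$ that follows $P_{il}$ for at least one arc beyond $K_i^{jl}$. The {\em $j$-return} of $Q$ is its first vertex after $K_i^{jl}$ that lies on a $j$-path, if there is one. The path $P_{il}$ is {\em $j$-free} if it has no $j$-return.
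\end{defn}

Thus a $j$-free path $P_{il}$ meets $P_{ij}$ exactly in $K_i^{jl}$, and is vertex-disjoint from the other two $j$-paths.

\begin{lem}\label{lem-return}
Let $j\ne l$ and $\emptyset\ne I\subseteq\{1,2,3\}$. Some $a\in I$ has the following property. Suppose that a directed path $Q$ from $s_a$ follows $P_{al}$ beyond $K_a^{jl}$, and has its $j$-return $w$ on $P_{mj}$ with $m\in I$. Then $w\in K_m^{jl}$, $m\ne a$, and the arc of $Q$ entering $w$ is not an $l$-arc.
\end{lem}

\begin{proof}
Form $D_j$ from $D$ by reversing all $j$-arcs. Then $D_j$ is acyclic. Indeed, given a directed cycle in $D_j$, take the symmetric difference of the corresponding arcs of $D$ with the set of $j$-arcs. This is a different arc set with the same excess at every vertex. As $D$ is acyclic, it decomposes into arc-disjoint paths from $s_1,s_2,s_3$ to $t_j$, contrary to stability.

Let $v_i$ be the last vertex of $K_i^{jl}$. Choose $a\in I$ so that $v_a$ comes last among the $v_i$, $i\in I$, in a topological order of $D_j$. The part of $Q$ from $v_a$ to $w$ contains no $j$-arc: its first arc is not on $P_{aj}$, the only $j$-path through $v_a$, and its inner vertices lie on no $j$-path. So $w$ comes after $v_a$ in this order. If $w$ were beyond $v_m$ on $P_{mj}$, then $v_m$ would come later still, since $P_{mj}$ is reversed in $D_j$. Hence $w\in K_m^{jl}$, and $m\ne a$ because $Q$ repeats no vertex. Finally, an $l$-arc entering $w$ must lie on $P_{ml}$, hence in $K_m^{jl}$. It is therefore a $j$-arc, and $Q$ does not enter $w$ by a $j$-arc.
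\end{proof}

Taking $Q=P_{al}$, we see that $P_{al}$ has no $j$-return on any $P_{mj}$ with $m\in I$. In particular,
\begin{equation}\label{eq-free}
\text{if $I=\{1,2,3\}$, then $P_{al}$ is $j$-free.}
\end{equation}
For $l\neq j$, write $l\to j$ if $P_{ll}$ or $P_{jl}$ is $j$-free. For instance, $1\to2$ means that $r_1$ or $r_2$ is $2$-free.

\begin{cor}\label{cor-free}
For any $j\ne l$, some $l$-path is $j$-free, and at least one of $l\to j$ and $j\to l$ holds.
\end{cor}

\begin{proof}
The first assertion follows from (\ref{eq-free}). For the second, suppose for instance that $1\not\to2$. Then $r_3$ is $2$-free, so it is disjoint from $g_1$ and $g_2$. By Lemma~\ref{lem-return} with $j=1$, $l=2$ and $I=\{1,2\}$, one of $g_1,g_2$ has no $1$-return on $r_1$ or $r_2$ either. This path is $1$-free, so $2\to1$.
\end{proof}

\section{Main Result}

Call a linear routing solution {\em quarter-integral} if its coefficients can be chosen in $\frac14\mathbb Z$. We first build one from free red paths.

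\begin{lem}\label{lem-routing}
Suppose that $r_a$ is $2$-free and $r_c$ is $3$-free, where $a\in\{1,2\}$ and $c\in\{1,2,3\}$. If $c=2$, suppose also that every arc common to $r_2$ and $g_2$ lies on $b_2$. Then $\mathcal N$ has a quarter-integral linear routing solution.
\end{lem}

\begin{proof}
Put $u=r_a+g_{3-a}$ and $z=r_c-b_c-r_3+b_3$. Their excesses are $\delta_1+\delta_2$ and $0$, and $z=0$ if $c=3$. Writing $[\,\cdot\,]$ for $1$ or $0$ according as a condition holds or fails, define
\begin{align*}
h_1&=g_2+g_3+b_2+b_3-2r_1,\\
h_2&=r_1+r_3+b_1+b_3-2g_2+[c=1]\,z,\\
h_3&=r_1+g_2+u-2b_3+[c=2]\,z,\\
h_0&=h_1+h_2+h_3=(u+g_3)+(r_c+b_1+b_2+b_3-b_c).
\end{align*}
For $\{i,j,l\}=\{1,2,3\}$, the excess of $h_i$ is $2(\delta_j+\delta_l-\delta_i)$. So $f_i:=(h_j+h_l)/4$ has excess $\delta_i$. The eight sums $\pm f_1\pm f_2\pm f_3$ are $\pm h_0/2,\dots,\pm h_3/2$, and on each arc the largest of them equals $|f_1|+|f_2|+|f_3|$. It therefore suffices to show that $|h_i|\le2$ for $i=0,1,2,3$. Recall that a sum of distinct paths of one color is at most $1$.

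\begin{description}
\item[$h_0$:] By freeness, each of the two brackets is a sum of three arc-disjoint paths. So $0\le h_0\le2$, and also $u\le1$.

\item[$h_1$:] The bound follows from $g_2+g_3\le1$ and $b_2+b_3\le1$.

\item[$h_2$:] For $c\ne1$, argue as for $h_1$. For $c=1$, we have $h_2=2(r_1+b_3-g_2)$, and $r_1$ is disjoint from $b_3$.

\item[$h_3$:] The function $p=r_1+g_2+u$ equals $2u$ if $a=1$, and $(r_1+r_2)+(g_1+g_2)$ if $a=2$. So $0\le p\le2$, which settles $c\ne2$. For $c=2$,
$$
h_3=p+r_2-r_3-(b_2+b_3)\ge-2.
$$
On an arc of $r_2$ that is not on $b_2$, we have $r_1=g_2=0$, so $h_3\le u+1\le2$. On every other arc, $h_3\le p\le2$. \qedhere
\end{description}
\end{proof}

\begin{thm}\label{thm-main}
Every stable $3$-pair network has a linear routing solution, and its coefficients can be chosen in $\frac14\mathbb Z$.
\end{thm}

\begin{proof}
We may assume that Lemma~\ref{lem-routing} does not apply under any relabeling of the pairs. We show that $r_1,g_2,b_3$ are then pairwise disjoint, so that $(r_1,g_2,b_3)$ is itself the required solution.

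If $1\to2$ and $1\to3$, the lemma applies with $c\ne2$. So, by symmetry, at most one arrow leaves each index. By Corollary~\ref{cor-free}, any two indices are joined by an arrow. After relabeling, the arrows are therefore exactly $1\to2\to3\to1$. Our assumptions are now invariant under the rotation $1\mapsto2\mapsto3\mapsto1$.

Since $1\not\to3$, Corollary~\ref{cor-free} shows that $r_2$ is $3$-free, and that no other red path is. As Lemma~\ref{lem-routing} does not apply with $c=2$, some arc common to $r_2$ and $g_2$ is not on $b_2$. Its head $w_2$ is beyond $K_2^{13}$ on $r_2$, so it lies on no blue path. Rotating, we obtain:
\begin{center}
\begin{tabular}{ll}
$b_1$ is the only $2$-free blue path, & $w_1\in b_1\cap r_1$ is on no green path;\\
$r_2$ is the only $3$-free red path, & $w_2\in r_2\cap g_2$ is on no blue path;\\
$g_3$ is the only $1$-free green path, & $w_3\in g_3\cap b_3$ is on no red path.
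\end{tabular}
\end{center}
We prove two statements. Each also holds in its rotated forms.

\medskip
\noindent{\bf (a)} {\em Every common vertex of $r_1$ and $g_2$ comes after $w_2$ on $g_2$.}

If there is such a vertex, then $r_1$ is not $2$-free. Since $1\to2$, the path $r_2$ is $2$-free, and so $w_2\in K_2^{12}$. Thus $g_2$ coincides with $r_2$ up to $w_2$, and this part of it misses $r_1$.

\medskip
\noindent{\bf (b)} {\em No directed path within $r_1\cup g_2$ leads from $w_2$ to a vertex of a blue path.}

Suppose that there is one, and append it to the part of $r_2$ from $s_2$ to $w_2$. Since $r_2$ is $3$-free, the resulting path $Q$ has its $3$-return $w$ after $w_2$. Apply Lemma~\ref{lem-return} with $j=3$, $l=1$ and $I=\{1,2,3\}$. By (\ref{eq-free}), the index it provides is $a=2$, so its conclusion holds for $Q$. Hence $w$ lies in $K_1^{13}$ or $K_3^{13}$, and $Q$ enters $w$ by an arc that is not red. This arc must be on $g_2$. But $g_2$ misses $K_1^{13}\subseteq b_1$, because $b_1$ is $2$-free. It also misses $K_3^{13}$: this initial segment of $b_3$ lies on $r_3$ and so ends before $w_3$, whereas by the rotated form of (a), $g_2$ can meet $b_3$ only after $w_3$. This contradiction proves (b).

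\medskip
Now suppose that $r_1$ and $g_2$ share a vertex $x$. By (a), $x$ comes after $w_2$ on $g_2$. By the rotated form of (b), $r_1$ meets no green path from $w_1$ onward, so $x$ comes before $w_1$ on $r_1$. Following $g_2$ from $w_2$ to $x$, and then $r_1$ from $x$ to $w_1\in b_1$, contradicts (b). Hence $r_1$ and $g_2$ are disjoint. By rotation, so are $g_2$ and $b_3$, and so are $b_3$ and $r_1$.
\end{proof}

\begin{remark}
The theorem also holds if stability is read as the existence, for each sink, of exactly one family of {\em internally vertex-disjoint} paths. Replace each vertex $v$ other than a source or sink by an arc $[v^-,v^+]$, with the old arcs entering at $v^-$ and leaving from $v^+$. The new network is stable in our sense, and a linear routing solution for it restricts to one for the original network, with the same coefficients.
\end{remark}

\section{Conclusions and Future Work}

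Up to relabeling, every stable $3$-pair network is routed either by its three direct paths or by the formula of Lemma~\ref{lem-routing}. The proof of Lemma~\ref{lem-return} works for any number of pairs, while Section 4 is specific to three. We leave open whether stable $k$-pair networks have linear routing solutions for $k\ge4$.

\end{document}
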